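# Multiindex Transportation Problems with k-Embedded Structure: Bounds on Integer Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feasible multiindex transportation problems with 2-embedded structure and integer bounds have integer optima. For the remaining classes, we ask by how much the constraints must be violated if an integer solution is to cost no more than the fractional optimum. Let $s$ be the number of indices, and let $k\ge3$ be the least number for which the class is $k$-embedded. We prove that the worst-case additive violation in the class lies between $\sqrt k/40$ and $O(\sqrt k\log s)$; the upper bound does not depend on the ranges of the indices. For the worst $k$-embedded classes, the violation has exact order $\log s$ when $k\ge3$ is fixed, and the weighted root-mean-square violation has exact order $\sqrt{k\log s}$ whenever $3\le k\le 2^{s-\sqrt s}$.

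## 1. INTRODUCTION

In problems of resource distribution, random assignment, and publication of statistical tables, one has to replace a real multiindex array by an integer one while keeping prescribed subsums under control [1–4]. The structure of such a problem is described by a family $M$ of subsets of the $s$ indices, namely the subsets over which one sums. The family is called $k$-embedded if it splits into $k$ chains with respect to inclusion.

The case $k\le2$ is well understood. Afraimovich and Prilutskii [2] reduced 2-embedded problems to min-cost flow problems, so these problems have integer optima. Afraimovich [1] proved that every other family $M$ gives a constraint matrix that is not totally unimodular, and hence that no reduction of this kind exists for it. A related dividing line between two and three hierarchies of constraints was found in [3]. These results do not say how badly integrality fails beyond the line. For example, they leave open whether all 3-embedded problems can be solved in integers with a bounded violation of the constraints.

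Discrepancy theory provides two kinds of estimates for the rounding error. The first kind ignores the chains. Each variable occurs in $|M|$ constraints, so the Beck–Fiala theorem [5] gives error $O(|M|)$. The recent proof of the Komlós conjecture by Guo, Fang, and Lu (see [6, 7]) improves this to $O(\sqrt{|M|})$, which is $O(\sqrt{ks})$ for a $k$-embedded family.

The second kind regards the constraints of one chain as intervals of a permutation. The bound of Bohus [8], improved by Spencer, Srinivasan, and Tetali [9], then gives error $O(\sqrt k\log n)$. Here $n$ is the number of variables, which is at least $2^s$ and is unbounded within a class.

In the other direction, Newman, Neiman, and Nikolov [10] showed that three permutations can have logarithmic discrepancy, and Franks [11] proved a root-mean-square bound $\Omega(\sqrt{\log n})$ for six permutations. Encoding the example of [10] by indices gives a lower bound $\Omega(\log s)$. Thus, already for $k=3$, the known results leave an exponential gap between $\log s$ and $\sqrt s$.

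In this work we close this gap. We also show that, for every family $M$, the least number $k$ of chains determines the violation up to a factor $O(\log s)$. The upper bound comes from a rounding theorem with error $O(\sqrt k\log h)$ for $k$ hierarchies of depth at most $h\ge2$ on a ground set of any size. This theorem contains both the bound $O(\sqrt k)$ for $k$ partitions and the bound $O(\sqrt k\log n)$ for $k$ permutations. Its proof combines the spectral potential of [6] with a procedure that merges nested constraints as the rounding proceeds. The merging is what makes the dependence on the depth logarithmic.

Section 2 fixes the notation, and Section 3 defines the measures of violation. In Section 4 we prove the lower bound $\sqrt k/40$ for every family that needs $k\ge3$ chains, and we construct families with a further loss that grows with $s$. In Section 5 we prove the upper bounds and compare them with the lower bounds. The upper bounds are existence statements; we make no claim about running time.

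## 2. MULTIINDEX PROBLEMS AND HIERARCHIES

We use the formalization of [1] in abbreviated notation. Let $N(s)=\{1,\dots,s\}$. Index $l\in N(s)$ takes values in $J_l=\{1,\dots,n_l\}$, where $n_l\ge2$. The elements of $E=J_1\times\dots\times J_s$ are called *cells*. For $x\in\mathbb R^E$ and $S\subseteq E$ we write $x(S)=\sum_{j\in S}x_j$.

Let $M\subseteq2^{N(s)}$ be nonempty. A *constraint* $v$ consists of a set $f\in M$, called its *type*, and a choice of values for the indices outside $f$. Let $S_v$ be the set of cells having these values, and let $V$ be the set of all constraints. The multiindex transportation problem is

$$a_v\le x(S_v)\le b_v,\quad v\in V;\qquad x\ge0;\qquad (c,x)\to\min. \tag{1}$$

We denote by $W(M)$ the class of feasible problems (1) with arbitrary $n_1,\dots,n_s$, arbitrary real costs, and integer bounds $0\le a_v\le b_v$.

**Definition 1.** The family $M$ is *$k$-embedded* if it is a union of at most $k$ chains. The least such $k$ is denoted by $k(M)$.

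By Dilworth's theorem [12], $k(M)$ equals the largest number of pairwise incomparable members of $M$. A chain has at most $s+1$ members, so $|M|\le(s+1)k(M)$.

**Definition 2.** A *hierarchy* on a finite set $E$ is a finite rooted forest whose nodes $v$ carry sets $S_v\subseteq E$ with two properties. The set of a node is contained in the set of its parent. Two nodes neither of which is an ancestor of the other carry disjoint sets. The *depth* is the largest number of nodes on a path from a root to a leaf.

The constraints whose types form a chain $f_1\supset\dots\supset f_h$ constitute a hierarchy of depth $h$. The parent of a constraint of type $f_{i+1}$ is the constraint of type $f_i$ whose set contains its set.

All constants in the symbols $O$, $\Omega$, $\Theta$ are absolute unless stated otherwise.

## 3. VIOLATIONS

For $w\in W(M)$, let $I(w)$ be the set of nonnegative integer arrays $y$ whose cost $(c,y)$ does not exceed the optimal value of the linear program $w$. Let $e_v(y)$ be the distance from $y(S_v)$ to the interval $[a_v,b_v]$.

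**Definition 3.** The *violation* and the *root-mean-square violation* of the class $W(M)$ are

$$\delta(M)=\sup_{w}\ \inf_{y\in I(w)}\ \max_{v\in V}e_v(y),\qquad 
\delta_2(M)=\sup_{w,\mu}\ \inf_{y\in I(w)}\Big(\sum_{v\in V}\mu_ve_v(y)^2\Big)^{1/2}.$$

Here $w$ ranges over $W(M)$, and $\mu$ over the probability distributions on the constraints of $w$.

Clearly $\delta_2(M)\le\delta(M)$. The reduction of [2] gives $\delta(M)=0$ when $k(M)\le2$. A lower bound on $\delta(M)$ applies to every method that returns an integer array of at most the optimal cost, whether or not the method uses flows.

All our lower bounds use problems of one form. Let $\Gamma\subseteq E$, and let $x\in\{0,1/2\}^E$ vanish outside $\Gamma$. The *test problem* $w(x,\Gamma)$ has bounds $a_v=\lfloor x(S_v)\rfloor$ and $b_v=\lceil x(S_v)\rceil$, cost $0$ on $\Gamma$, and cost $1$ elsewhere. Its optimal value is $0$. Hence every $y\in I(w(x,\Gamma))$ vanishes outside $\Gamma$, and $u=y-x$ satisfies

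$$|u(S_v)|\le e_v(y)+1/2,\qquad v\in V. \tag{2}$$

Therefore a lower bound for the maximum or the root mean square of the numbers $|u(S_v)|$ carries over to the numbers $e_v(y)$ with a loss of at most $1/2$.

## 4. LOWER BOUNDS FOR MULTIINDEX PROBLEMS

Let $G_k=\{1,\dots,k\}^k$. A *line in direction* $t$ is a subset of $G_k$ obtained by fixing all coordinates except the $t$th. There are $k^k$ lines in total.

**Lemma 1.** *Let $f_1,\dots,f_k\subseteq N(s)$ be pairwise incomparable, $k\ge3$. For suitable $n_1,\dots,n_s$, the grid $G_k$ can be identified with a subset of $E$ so that every line in direction $t$ equals $S_v\cap G_k$ for a constraint $v$ of type $f_t$.*

**Proof.** Assign to $g\in G_k$ the cell whose $l$th index is the tuple $(g_r: l\in f_r)$, encoded by a positive integer. The indices outside $f_t$ record exactly those coordinates $g_r$ for which $f_r\not\subseteq f_t$, that is, those with $r\ne t$. So two points agree in the indices outside $f_t$ if and only if they lie on one line in direction $t$. Applying this to two different directions shows that the assignment is injective. The lemma is proved.

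We need the restricted invertibility theorem of Spielman and Srivastava [13] in the following special case. *If $Q$ is an orthogonal projection of rank $r$ in $\mathbb R^N$, then there is a set of at least $\lfloor r/4\rfloor$ coordinates such that $\|Qu\|^2\ge\frac{r}{4N}\|u\|^2$ for every $u$ supported on this set.*

**Lemma 2.** *For $k\ge3$ there is a nonempty set $\Gamma_k\subseteq G_k$ such that every real array $u$ supported on $\Gamma_k$ satisfies*

$$\frac1{k^k}\sum_{\text{lines }\pi}u(\pi)^2\ \ge\ \frac{k}{64}\cdot\frac{\|u\|^2}{|\Gamma_k|}. \tag{3}$$

**Proof.** Put $N=k^k\ge27$. Let $Q_t$ be the operator that averages an array along direction $t$. The $Q_t$ are commuting orthogonal projections. Hence $\sum_tQ_t\succeq Q$, where $Q=\mathrm{Id}-\prod_t(\mathrm{Id}-Q_t)$. The projection $Q$ has rank

$$N-(k-1)^k\ge(1-1/e)N\ge N/2+3.$$

The quoted theorem gives a set $\Gamma_k$ with $|\Gamma_k|\ge N/8$ such that $\|Qu\|^2\ge\|u\|^2/8$ for all $u$ supported on it. For these $u$,

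$$\sum_\pi u(\pi)^2=k\sum_t\|Q_tu\|^2\ge k\|Qu\|^2\ge k\|u\|^2/8.$$

Dividing by $N\le8|\Gamma_k|$ gives (3). The lemma is proved.

**Theorem 1.** *If $k=k(M)\ge3$, then $\delta(M)\ge\delta_2(M)\ge\sqrt k/40$.*

**Proof.** Apply Lemma 1 to $k$ pairwise incomparable members of $M$. Consider the test problem with $\Gamma=\Gamma_k$ and $x=1/2$ on $\Gamma$. Let $\mu$ be uniform on the constraints that correspond to lines. Every entry of $u=y-x$ on $\Gamma$ has absolute value at least $1/2$. By (2) and (3),

$$\delta_2(M)\ge\sqrt k/16-1/2.$$

This is at least $\sqrt k/40$ when $\sqrt k\ge14$.

For smaller $k$ we use the seven cells from [1, Lemma 2]. Let $\Gamma$ consist of the points of $G_k$ whose first three coordinates are

$$112,\quad113,\quad313,\quad323,\quad223,\quad222,\quad122,$$

and whose other coordinates equal $1$. Put $x=1/2$ on $\Gamma$. Any two cyclically consecutive points lie on a line that contains no other point of $\Gamma$, and the corresponding constraint has $a_v=b_v=1$. These seven equations add up to $2y(\Gamma)=7$, so an integer $y$ supported on $\Gamma$ violates one of them by at least $1$. Thus $\delta_2(M)\ge1/\sqrt7>14/40$. The theorem is proved.

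We now show that no bound in terms of $k$ alone is possible. Let $T=\mathbb Z_3^L$ and $h=3^L$. For $t\in\mathbb Z_3$, order the letters by $t<t+1<t+2$, and let $<_t$ be the resulting lexicographic order on $T$. Let $\Pi_{t,m}$ consist of the first $m$ words in this order, $1\le m\le h$. These are the permutations of [10], and the martingale below is that of [11]. Our choice of a fractional point makes the proof short.

**Lemma 3.** *There is $\xi\in\{0,1/2\}^T$ such that, for every $u\in\mathbb Z^T-\xi$,*

$$\max_{t,m}|u(\Pi_{t,m})|\ge\frac L{24},\qquad \frac1{3h}\sum_{t,m}u(\Pi_{t,m})^2\ge\frac L{432}.$$

**Proof.** Define $\tau(\alpha)\in\{0,1/2\}$ for words $\alpha$ of length at most $L$. The empty word has value $0$, and

$$\tau(\alpha0)=0,\qquad\tau(\alpha1)=1/2,\qquad\tau(\alpha2)\equiv\tau(\alpha)+1/2\pmod1.$$

Put $\xi_j=\tau(j)$ for $j\in T$. Let $u[\alpha]$ be the sum of $u$ over the words that begin with $\alpha$. Downward induction on the length gives $u[\alpha]\equiv\tau(\alpha)\pmod 1$. In particular, $|u[\alpha1]-u[\alpha0]|\ge1/2$.

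For $j\in T$ put

$$Z(j)=\sum_{t\in\mathbb Z_3}\big(u(\{i:i\le_tj\})+u(\{i:i<_tj\})\big).$$

The coefficient of $u_j$ in this sum is $3$. If $i$ first differs from $j$ in position $r$, the coefficient of $u_i$ is $4$ when $i_r=j_r-1$, and $2$ when $i_r=j_r+1$. Therefore

$$Z(j)=3u(T)+\sum_{r=1}^Ld_r,\qquad d_r=u[j_1\dots j_{r-1}(j_r-1)]-u[j_1\dots j_{r-1}(j_r+1)].$$

Fix $j_1,\dots,j_{r-1}$. The three possible values of $d_r$ have sum zero, and the value for $j_r=2$ has absolute value at least $1/2$. So one of them is at least $1/4$, and one is at most $-1/4$. Choosing the letters successively gives $\max Z-\min Z\ge L/2$, whence $\max|Z|\ge L/4$. Each of the six terms of $Z(j)$ is either zero or of the form $u(\Pi_{t,m})$. This gives the first inequality.

For uniformly random $j$, the $d_r$ are martingale differences with $\mathbf Ed_r^2\ge1/12$. By their orthogonality and the Cauchy–Schwarz inequality,

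$$\frac L{12}\le\mathbf EZ^2\le\frac{12}h\sum_{t,m}u(\Pi_{t,m})^2.$$

This is the second inequality. The lemma is proved.

**Theorem 2.** *Let $3\le k\le2^{s-\sqrt s}$. There is a $k$-embedded family $M\subseteq2^{N(s)}$ with*

$$\delta(M)=\Omega(\log s),\qquad\delta_2(M)=\Omega\big(\sqrt{k\log s}\big).$$

**Proof.** If $s$ is bounded by an absolute constant, then so is $k$, and it suffices to apply Theorem 1 to $M=\{\{1\},\{2\},\{3\}\}$. So we assume that $s$ is large. Let $h=3^L$ be the largest power of $3$ not exceeding $\sqrt s/6$. Then $L=\Theta(\log s)$. We divide the indices into two blocks.

The first block has $s_1=s-3h$ indices. For large $s$,

$$\binom{s_1}{\lfloor s_1/2\rfloor}\ge\frac{2^{s-\sqrt s/2}}{s+1}\ge k.$$

If $k\ge9$, put $\kappa=\lfloor k/3\rfloor$, choose $\kappa$ pairwise incomparable subsets $f_1,\dots,f_\kappa$ of this block, and embed $G_\kappa$ by Lemma 1. If $k\le8$, put $\kappa=1$ and $f_1=\varnothing$, and identify the one-point set $\Gamma_1=G_1$ with any tuple of values of these indices. In both cases (3) holds with $\kappa$ in place of $k$, and $k/8\le\kappa\le k/3$.

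The second block has $3h$ indices, labeled by the pairs $(t,m)$. Encode a word $j\in T$ by giving index $(t,m)$ the value $1$ if $j\in\Pi_{t,m}$, and the value $2$ otherwise. This encoding is injective. Let $f_{t,m}$ consist of all indices of the second block except $(t,m),\dots,(t,h)$. The sets $f_{t,m}$ increase with $m$. Setting the excepted indices to $1$ selects exactly the words of $\Pi_{t,m}$.

Let $M$ consist of all sets $f_i\cup f_{t,m}$. It is a union of $3\kappa\le k$ chains. The set $G_\kappa\times T$ is now a subset of $E$. For each line $\pi$ and each pair $(t,m)$, some constraint $v$ satisfies $S_v\cap(G_\kappa\times T)=\pi\times\Pi_{t,m}$. Let $\mu$ be uniform on these constraints.

Take the test problem with $\Gamma=\Gamma_\kappa\times T$ and $x_{(g,j)}=\xi_j$ on $\Gamma$. For each $(t,m)$, apply (3) to the array $g\mapsto u(\{g\}\times\Pi_{t,m})$. Then apply Lemma 3 for each $g\in\Gamma_\kappa$. We obtain

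$$\sum_v\mu_vu(S_v)^2\ge\frac\kappa{64}\cdot\frac L{432}.$$

By (2), $\delta_2(M)\ge\sqrt{\kappa L}/167-1/2$. The same test problem with $\Gamma=\{g\}\times T$, for a single point $g$, gives $\delta(M)\ge L/24-1/2$. Since $s$ is large, the theorem is proved.

## 5. UPPER BOUNDS FOR MULTIINDEX PROBLEMS

We shall round an array gradually, so that the set $U$ of its noninteger coordinates shrinks. The next lemma selects, at each moment, a small set $R$ of sums to be held fixed. Every sum can then change only through a set $X_v$ of coordinates, and this set stays small over the entire process.

**Lemma 4.** *Let a hierarchy of depth at most $h$ on $E$ and a number $q>0$ be given. Suppose that the members of a decreasing sequence of subsets of $E$ are presented one at a time. After each member $U$, one can specify a set $R$ of nodes and sets $X_v\subseteq E$ such that:*

*(a) $|R|\le2|U|/q$;*

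*(b) each $X_v$ only grows with time, and $|X_v|\le q(1+\log_2h)$;*

*(c) for every node $v$, either $S_v\cap U\subseteq X_v$, or $(S_v\triangle S_r)\cap U\subseteq X_v$ for some $r\in R$.*

**Proof.** Each node is *open* or *closed*, and the parent of an open node is open. The open nodes are partitioned into *groups*. A group is a downward path in which every node except the last has exactly one open child. Contracting the groups gives a forest, in which the child groups of a group are attached to its last node. Each group $A$ has a representative $r(A)\in A$. Put

$$T_A=S_{r(A)}\setminus\bigcup_{A'\text{ a child of }A}S_{r(A')}.$$

By Definition 2, the sets $T_A$ are pairwise disjoint.

Initially all nodes are open, all groups are singletons, and all $X_v$ are empty. When $U$ is presented, perform the following steps as long as one of them applies.

*Step 1.* If a group $A$ has no child group and $|T_A\cap U|\le q$, add $T_A\cap U$ to $X_v$ for all $v\in A$, and close these nodes.

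*Step 2.* If a group $A$ has exactly one child group $A'$ and $|T_A\cap U|\le q$, merge $A$ and $A'$. Keep the representative of the group with more nodes, breaking ties arbitrarily. For every node $v$ of the other group, add $T_A\cap U$, computed before the merge, to $X_v$.

Both steps preserve the structure described above and reduce the number of groups. When neither applies, let $R$ be the set of representatives.

At that moment every group with at most one child has $|T_A\cap U|>q$. So there are at most $|U|/q$ such groups. In a forest, the nodes with two or more children are no more numerous than the leaves. This proves (a).

Whenever Step 2 enlarges $X_v$, the group of $v$ at least doubles, as in the classical union-by-size rule. A group is a downward path and so has at most $h$ nodes. Thus $X_v$ is enlarged at most $\log_2h$ times by Step 2 and at most once by Step 1, each time by at most $q$ elements. This proves (b).

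Finally, we claim that $(S_v\triangle S_{r(A)})\cap U\subseteq X_v$ for every $v$ in a group $A$, and that $S_v\cap U\subseteq X_v$ for every closed $v$. This holds initially and persists when $U$ shrinks. In Step 1 we have $T_A=S_{r(A)}$, and in Step 2 we have $T_A=S_{r(A)}\triangle S_{r(A')}$. Hence both steps preserve the claim. This gives (c), and the lemma is proved.

The following trace argument is known; see [14, 15] and [6, Lemma 4.4].

**Lemma 5.** *Let $|U|=n$. Let finitely many numbers $\nu_i\ge0$, sets $Y_i$, and vectors $\eta_i\in[-1,1]^U$ be given, with $\eta_i$ vanishing outside $Y_i$. Then there is a subspace of $\mathbb R^U$ of codimension at most $n/4$ on which*

$$\sum_i\nu_i(\eta_i,z)^2\le4\sum_i\nu_i\sum_{j\in Y_i\cap U}z_j^2.$$

**Proof.** Put $d_j=\sum_{i:j\in Y_i}\nu_i$. Coordinates with $d_j=0$ occur on neither side. In the variables $\sqrt{d_j}\,z_j$ with $d_j>0$, the left side is a positive semidefinite form of trace at most $n$. At most $n/4$ of its eigenvalues exceed $4$, and it suffices to require orthogonality to their eigenvectors. The lemma is proved.

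**Theorem 3.** *Let $V$ be the set of nodes of $k$ hierarchies of depth at most $h$ on a finite set $E$, where $h\ge2$. Let $x^0\in[0,1]^E$ and $c\in\mathbb R^E$, and let $\mu$ be a probability distribution on $V$. Then there is $y\in\{0,1\}^E$ that agrees with $x^0$ in its integer coordinates and satisfies $(c,y)\le(c,x^0)$ and*

$$\max_{v\in V}|(y-x^0)(S_v)|=O(\sqrt k\log h),\qquad\sum_{v\in V}\mu_v\big((y-x^0)(S_v)\big)^2=O(k\log h).$$

**Remark.** The weighted Gram matrix below, its diagonal reserve, and the estimate for the second derivative of its largest eigenvalue follow Guo, Fang, and Lu [6], who build on [15, 16]. The difference is that we attach two sets to a constraint. The Gram matrix uses $S_v$, whereas the quadratic term in the weight initially uses the set $X_v$ of Lemma 4. As a result, the number $kh$ of sets through an element enters the estimate only through $\sqrt k$ and $\log h$.

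**Proof.** Put $\ell=1+\log_2h\ge2$. Let $q$ be the power of two with $2^{14}k\le q<2^{15}k$. Put $\gamma=(2qh)^{-2}$, and put $q_i=2^{-i}q$ for $0\le i\le i^*$, where $q_{i^*}=2^{14}$.

We change a point $x$, starting from $x^0$. While it has at least ten noninteger coordinates, we perform an *update* of the auxiliary data followed by a *move* of the point. Each move makes another coordinate integer and leaves the integer coordinates unchanged.

*(1) The data and the invariants.* Let $U$ be the set of coordinates that were noninteger at the latest update. Put $n=|U|$ and $n_v=|S_v\cap U|$, and let $\mathbf 1_v\in\mathbb R^U$ be the indicator of $S_v\cap U$. We apply Lemma 4 to each hierarchy, and denote by $R$ the union of the $k$ sets of nodes that it gives.

A node $v$ is

- *large* if $n_v>hq$;
- *in stage* $0$ if $q<n_v\le hq$;
- *in stage* $i$, for $1\le i\le i^*$, if $q_i<n_v\le2q_i$;
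- *small* if $n_v\le2^{14}$.

Nodes that are in some stage are called *active*. In formulas that involve an active node, $i$ denotes its stage. Thus $q_i<n_v\le hq_i$.

For an active node $v$, let $x^v$ be the point at which it entered its present stage. In stage $0$, let $Y_v$ be the current set $X_v$. In a later stage, let $Y_v$ be the set $S_v\cap U$ as it was on entry to that stage. In both cases $|Y_v|\le q_i\ell$. For $\sigma=\pm1$ define

$$\varphi_{v\sigma}(x)=\frac{\sigma\,(x-x^v)(S_v)}{\sqrt{q_i}}-\frac{64}{q_i}\sum_{j\in Y_v}x_j^2,\qquad\omega_{v\sigma}(x)=\gamma\exp\varphi_{v\sigma}(x).$$

The *future stages* of a node are all stages if it is large, the later stages if it is active, and none if it is small. Define the $U\times U$ matrices

$$B(x)=\sum_{v\text{ active}}\ \sum_{\sigma=\pm1}\omega_{v\sigma}(x)\,\mathbf 1_v\mathbf 1_v^{\mathsf T},\qquad D=\sum_{v\in V}\ \sum_{m\text{ a future stage of }v}2\gamma hq_m\operatorname{diag}(\mathbf 1_v),$$

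$$H(x)=B(x)+D+|E|^{-1}\mathbf 1\mathbf 1^{\mathsf T}.$$

An element lies in at most $kh$ sets $S_v$, so each entry of $D$ is at most $kh\cdot2\gamma h\cdot2q\le1$. Hence

$$0\preceq B\preceq H\preceq B+2\,\mathrm{Id}. \tag{4}$$

All entries of $H(x)$ are positive. By Perron's theorem its largest eigenvalue $\lambda(x)$ is simple, and so it is a smooth function of $x$ when the data are fixed.

We maintain the following invariants:

$$x\in[0,1]^E,\qquad(c,x)=(c,x^0),\qquad x(S_v)=x^0(S_v)\ \text{ for large }v; \tag{5}$$

$$\Psi(x):=\lambda(x)-\|x\|^2/|E|\le5; \tag{6}$$

$$q_i^2\,\omega_{v\sigma}(x)\le60\quad\text{for active }v\text{ and }\sigma=\pm1; \tag{7}$$

$$\Phi(x):=\sum_{v\in V}\mu_v\Big[\big((x-x^0)(S_v)\big)^2-4\sum_{j\in X_v}x_j^2\Big]\le0. \tag{8}$$

Before the first update we take $U=E$, regard all nodes as large, and take all $X_v$ empty. Then $B=0$ and $\lambda\le2$, so (5)–(8) hold.

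*(2) The update.* With $x$ fixed, we replace $U$ by the set of noninteger coordinates, present it to Lemma 4, and reclassify the nodes. No new node becomes large, so (5) persists. The sets $X_v$ grow, which can only decrease $\Phi$ and the weights of nodes that remain in stage $0$. A node that enters a stage has $\omega_{v\sigma}\le\gamma$, and $q_i^2\gamma\le1$. So (7) and (8) persist.

To check (6), first restrict $H$ to the new set $U$. Passing to a principal submatrix does not increase $\lambda$. Neither does decreasing weights or deleting terms of $B$ and $D$. The only new terms come from nodes that enter some stage $i$, and they satisfy

$$\sum_\sigma\omega_{v\sigma}\mathbf 1_v\mathbf 1_v^{\mathsf T}\preceq2\gamma n_v\operatorname{diag}(\mathbf 1_v)\preceq2\gamma hq_i\operatorname{diag}(\mathbf 1_v).$$

The right side is deleted from $D$ in the same update. So $\lambda$ does not increase.

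*(3) The move.* Fix the data, with $n\ge10$. Let $K$ be the set of points that satisfy (5)–(8) and agree with the current point outside $U$. This set is nonempty and compact. We move to a point $x^*\in K$ of largest Euclidean norm. We claim that $x^*_j\in\{0,1\}$ for some $j\in U$.

Suppose not. We shall find a nonzero $z\in\mathbb R^U$, extended by zero to $E$, such that $x^*+tz\in K$ for all sufficiently small $|t|$. This contradicts the choice of $x^*$. Below, all quantities are evaluated at $x^*$, and primes denote derivatives with respect to $t$ at $t=0$.

By (6) we have $\lambda\le6$. With (4) this gives

$$\sum_{v,\sigma}\omega_{v\sigma}n_v^2=\mathbf 1^{\mathsf T}B\mathbf 1\le6n,\qquad\operatorname{tr}B=\sum_{v,\sigma}\omega_{v\sigma}n_v\le6\cdot2^{-14}n. \tag{9}$$

Let $p=p_1,p_2,\dots,p_n$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. We impose four groups of homogeneous linear equations on $z$.

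(i) $z(S_v)=0$ for all $v\in R$ and all large $v$. We have $|R|\le2kn/q$. Since $\sum_vn_v\le khn$, there are at most $kn/q$ large nodes. This gives at most $3\cdot2^{-14}n$ equations.

(ii) $(c,z)=\Psi'=\Phi'=0$. These are three equations.

(iii) $\varphi'_{v\sigma}=0$ whenever (7) holds with equality. Each such pair $(v,\sigma)$ contributes more than $60$ to the first sum in (9), so there are at most $n/10$ equations.

(iv) $(p_m,H'p)=0$ for all $m\ge2$ with $\lambda_m>3$. By (4), the number of these $m$ is at most the number of eigenvalues of $B$ that exceed $1$. By (9), it is at most $6\cdot2^{-14}n$.

By Lemma 4(c), there are vectors $\zeta_v\in\{0,\pm1\}^U$, vanishing outside $X_v$, such that $z(S_v)=(\zeta_v,z)$ for every $z$ satisfying (i). Namely, $\zeta_v$ is $\mathbf 1_v$ or $\mathbf 1_v-\mathbf 1_r$ with $r\in R$. In stage $0$ the vector $\zeta_v$ vanishes outside $Y_v$, and in a later stage $\mathbf 1_v$ does. Since $128/\sqrt{q_i}\le1$, it follows that under (i)

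$$\varphi'_{v\sigma}=\frac2{\sqrt{q_i}}(\eta_{v\sigma},z),\qquad\varphi''_{v\sigma}=-\frac{128}{q_i}\sum_{j\in Y_v}z_j^2,$$

where $\eta_{v\sigma}\in[-1,1]^U$ does not depend on $z$ and vanishes outside $Y_v$.

Put $\nu_{v\sigma}=\omega_{v\sigma}\cdot(\mathbf 1_v,p)^2$. Apply Lemma 5 to the triples $(\mu_v,X_v,\zeta_v)$, and again to the triples $(\nu_{v\sigma}/q_i,Y_v,\eta_{v\sigma})$. At the price of at most $n/2$ further equations, we obtain

$$\Phi''\le0,\qquad8\sum_{v,\sigma}\nu_{v\sigma}(\varphi'_{v\sigma})^2\le-\sum_{v,\sigma}\nu_{v\sigma}\varphi''_{v\sigma}. \tag{10}$$

The total number of equations is at most $0.61n+3<n$. Let $z\ne0$ be a solution.

For small $|t|$, the point $x^*+tz$ satisfies (5), as well as those inequalities in (6) and (7) that are strict at $x^*$. The function $\Phi$ and the functions $\varphi_{v\sigma}$ from (iii) are concave quadratics in $t$ with zero derivative at $0$. So (7) and (8) hold.

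It remains to check (6) when $\Psi(x^*)=5$. In this case $\lambda\ge5$. The perturbation formula for a simple eigenvalue, together with (iv), gives

$$\lambda''=(p,H''p)+2\sum_{m\ge2}\frac{(p_m,H'p)^2}{\lambda-\lambda_m}\le(p,H''p)+\|H'p\|^2.$$

Direct differentiation gives $(p,H''p)=\sum\nu_{v\sigma}\big((\varphi'_{v\sigma})^2+\varphi''_{v\sigma}\big)$.

Let $C$ be the matrix with columns $\sqrt{\omega_{v\sigma}}\,\mathbf 1_v$. Then $CC^{\mathsf T}=B$, so $\|C\|^2\le6$. The vector $H'p$ is the image under $C$ of the vector with entries $\sqrt{\omega_{v\sigma}}\,\varphi'_{v\sigma}\cdot(\mathbf 1_v,p)$. Hence $\|H'p\|^2\le6\sum\nu_{v\sigma}(\varphi'_{v\sigma})^2$. By (10),

$$\lambda''\le\sum_{v,\sigma}\nu_{v\sigma}\big(7(\varphi'_{v\sigma})^2+\varphi''_{v\sigma}\big)\le0.$$

Thus $\Psi'=0$ and $\Psi''\le-2\|z\|^2/|E|<0$, so (6) holds for small $|t|$. The claim follows.

*(4) The error.* When fewer than ten noninteger coordinates remain, round each of them down if its cost is nonnegative, and up otherwise. This gives $y$ with $(c,y)\le(c,x^0)$ and changes each sum by less than $10$.

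Fix a node $v$. By (5), its sum does not change while it is large. Once it is small, its sum changes by at most $2^{14}$ in total. After the last move made while $v$ is in stage $i$, inequality (7) gives $\varphi_{v\sigma}\le\ln(240h^24^i)$ for both signs. Since $|Y_v|\le q_i\ell$, the net change of $x(S_v)$ during this stage is at most

$$\sqrt{q_i}\,\big(\ln(240h^24^i)+64\ell\big)$$

in absolute value. As $\sqrt{q_i}=2^{-i/2}\sqrt q$, these quantities add up to $O(\sqrt q\,\ell)=O(\sqrt k\log h)$.

Finally, (8) and Lemma 4(b) show that $\sum_v\mu_v\big((x-x^0)(S_v)\big)^2\le4q\ell$ before the last rounding. So the corresponding sum for $y$ is at most $(2\sqrt{q\ell}+10)^2=O(k\log h)$. The theorem is proved.

**Theorem 4.** *Let $M\subseteq2^{N(s)}$ and $k=k(M)\ge3$. Put $\Lambda=\log_2(2|M|/k)$, so that $1\le\Lambda\le\log_2(2s+2)$. Then*

$$\frac{\sqrt k}{40}\le\delta(M)=O\big(\sqrt k\,\Lambda\big),\qquad\frac{\sqrt k}{40}\le\delta_2(M)=O\big(\sqrt{k\Lambda}\big).$$

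*The upper bounds are attained by rounding each entry of an optimal solution of (1) up or down.*

**Proof.** The lower bounds are those of Theorem 1. For the upper bounds, put $h=\max\{2,\lceil|M|/k\rceil\}$, so that $\log_2h\le\Lambda$. Partition $M$ into $k$ chains, and cut each chain into as few pieces of at most $h$ members as possible. There are at most $k+|M|/h\le2k$ pieces. Thus the constraints form at most $2k$ hierarchies of depth at most $h$.

Let $x$ be an optimal solution of $w\in W(M)$. Apply Theorem 3 to $x^0=x-\lfloor x\rfloor$, and add $\lfloor x\rfloor$ to the result. We obtain $y\in I(w)$. Since $x$ is feasible, $e_v(y)\le|(y-x)(S_v)|$ for all $v$. The theorem is proved.

Theorems 2 and 4 together give the following.

**Corollary 1.** *For fixed $k\ge3$ and $s\to\infty$, the largest value of $\delta(M)$ over the $k$-embedded families $M\subseteq2^{N(s)}$ is $\Theta(\log s)$, with constants depending on $k$. The largest value of $\delta_2(M)$ over these families is $\Theta(\sqrt{k\log s})$, with absolute constants, for all $3\le k\le2^{s-\sqrt s}$.*

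The family $M=2^{N(s)}$ corresponds to controlled rounding of a table together with all its margins [4]. When all indices are binary, the exponential growth rate of the corresponding hereditary discrepancy was found in [17]. For arbitrary ranges of the indices, the bound of [6] gives error $O(2^{s/2})$. We obtain the order of the error up to a factor $\log s$.

**Corollary 2.** *Let $s\ge3$. The entries of every real $s$-index table can be rounded up or down so that all margins of all orders change by $O(2^{s/2}s^{-1/4}\log s)$. For some tables, every such rounding changes a margin by $\Omega(2^{s/2}s^{-1/4})$. Here integer entries are left unchanged.*

**Proof.** By Sperner's theorem, $k=k(2^{N(s)})=\binom s{\lfloor s/2\rfloor}=\Theta(2^s/\sqrt s)$. For the upper bound, apply Theorem 3 with $h=s+1$ to the fractional parts of the entries. For the lower bound, take the table equal to $1/2$ on $\Gamma_k$ and to $0$ elsewhere, as in the proof of Theorem 1. By (3), some margin changes by at least $\sqrt k/16$. The corollary is proved.

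## 6. CONCLUSION

We have studied how far the integrality of 2-embedded problems extends when the constraints may be violated but the cost may not increase. The number of chains, which decides reducibility to flows in the scheme of [1], also governs this approximate question. The violation is zero for $k(M)\le2$. For every other family it equals $\sqrt{k(M)}$ up to a factor $O(\log s)$.

Three chains already rule out a bound that is independent of the number of indices. For any fixed number of chains, however, the violation grows at most logarithmically with the number of indices and stays bounded as their ranges grow. For the root-mean-square violation, we have found the worst-case order in both parameters when $3\le k\le2^{s-\sqrt s}$.

In the same range, our bounds for the largest value of $\delta(M)$ are $\Omega(\log s+\sqrt{k\log s})$ and $O(\sqrt k\log s)$. They do not match when $k$ grows, and closing this gap remains open. It would also be useful to have a fast algorithm for the rounding of Theorem 3.
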